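# Which Geometries Can a Curvilinear Distance Metric Measure?

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvilinear Distance Metric Learning compares two data points through the arc lengths between their nearest points on learned curves. It was proposed in order to learn the intrinsic geometry of data, but which geometries it can express has not been determined. On open subsets of $\mathbb R^d$, we show that the local answer is decided by the sign of an explicit curvature invariant. Where the invariant is negative, polynomial curves reproduce the geometry to any accuracy on a fixed ball. Where it is positive, no number of curves of any shape can do so. The obstruction disappears on suitably curved data, and we prove a global theorem of Nash type: on a closed submanifold of the unit sphere of dimension at most three, every Riemannian metric can be measured to any accuracy. Dimension three is sharp. Finally, we show that the distance on any ball identifies the curved lines, without the rotation ambiguity of a Mahalanobis metric.

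## 1 Introduction

Metric learning looks for a distance that suits the data. A Mahalanobis distance [2] uses one quadratic form everywhere, so its geometry is flat. A Riemannian metric lets the form vary from point to point, and so covers both local metric learning [3] and density-based distances [4].

Chen et al. [1] proposed another way to leave the flat case. They read a Mahalanobis distance as a set of measurements along straight *measurer lines*, and then let the lines bend. The purpose of their Curvilinear Distance Metric Learning (CDML) is to learn the geometry of the sample space. Its expressiveness guarantee, however, concerns only the separation of finitely many labelled pairs.

Related work does not fill this gap. The coordinate of the nearest point on a curve goes back to principal curves [5], and regression on one such coordinate is now well studied [6, 7, 8]. The metrics induced by shallow networks are examined in [9]. They are Hessian metrics, for which curvature obstructions are known [10]. We know of no earlier characterization for curved measurer lines.

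A curvilinear distance is a Euclidean distance between feature vectors, so it can equal a geodesic distance only in the flat case [11]. As in Nash's embedding theorems [12, 13], the meaningful question is whether it can give *every path* its intrinsic length. Our contributions are the following.

**(I).** On flat domains, the sign of one invariant $\kappa_g$ decides the local problem and gives the order of the best distortion (Theorem 1).

**(II).** On suitably curved data manifolds, every metric is locally attainable. For hypersurfaces our condition is also necessary, on an open dense set (Theorem 2).

**(III).** On normalized data of intrinsic dimension at most three, every metric is globally attainable. This fails in every higher dimension (Theorem 3).

**(IV).** The distance determines its curved lines, however many there are (Theorem 4).

**Notations.** Throughout, $d\ge2$, and manifolds and Riemannian metrics are smooth. We identify vectors with covectors and write $\nu^2=\nu\otimes\nu$ and $du^2=du\otimes du$. The symbols $u_v,u_{vw}$ denote directional derivatives. The space $\mathbb R^{1+d}$ has basis $e_0,\dots,e_d$, and $e_1,\dots,e_d$ span $\mathbb R^d$. We put $(\xi\wedge\eta)(X,Y)=\xi(X)\eta(Y)-\xi(Y)\eta(X)$. The unit sphere of $\mathbb R^d$ is $\mathbb S^{d-1}$.

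## 2 The Geometry of a Curvilinear Distance

We first attach a metric tensor to a curvilinear distance, and then define the invariant that constrains it.

### 2.1 Metric Tensor and Distortion

A *measurer line* is a smooth proper curve $\gamma:\mathbb R\to\mathbb R^d$ parametrized by arc length. It is *polynomial* if it also has a polynomial parametrization. Its *calibration* $\tau(x)$ is the smallest minimizer of $t\mapsto|x-\gamma(t)|$. A *system* $\Theta$ consists of lines $\gamma_1,\dots,\gamma_m$ and weights $s_i>0$, and defines

$$\mathrm{Dist}_\Theta^2(x,y)=\sum_{i=1}^m s_i\,(\tau_i(x)-\tau_i(y))^2 .$$

This is Eq. (8) of [1], whose weights take any positive value when the curve parameter is rescaled. Unlike [1], we do not force the lines through the origin. Remark 1 restores that normalization at the cost of one constant coordinate.

**Definition 1.** *A system is* stable *on a set $M$ if its calibrations are locally Lipschitz on a neighborhood of $M$.*

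On an open set this just says that $\mathrm{Dist}_\Theta$ is locally Lipschitz. It is therefore forced by any bound on how much path lengths are stretched.

**Lemma 1.** *A locally Lipschitz calibration on an open set is smooth, and*

$$d\tau=\gamma'(\tau)/\ell,\qquad \ell=1-\gamma''(\tau)\cdot(x-\gamma(\tau))>0 .$$

*Each level set $\{\tau=t\}$ is a relatively open subset of the normal hyperplane at $\gamma(t)$. Hence at each point there is a vector $\beta$ with*

$$\nabla^2\tau=d\tau\otimes\beta+\beta\otimes d\tau. \tag{1}$$

*Proof.* Put $\Phi_t(x)=(x-\gamma(t))\cdot\gamma'(t)$. At $t=\tau(x)$, minimality gives $\Phi_t(x)=0$ and $\partial_t\Phi_t(x)=-\ell\le0$. Suppose $\ell=0$, and let $x_h=x+h\gamma'(t)$. The Lipschitz bound gives $0=\Phi_{\tau(x_h)}(x_h)=h+O(h^2)$, which is false.

So $\ell>0$. The implicit function theorem gives smoothness and the formula for $d\tau$, and its uniqueness clause gives the claim on level sets. Thus $\nabla^2\tau$ vanishes on $\ker d\tau$, which is (1). □

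A stable system therefore measures paths with the tensor $G_\Theta=\sum_i s_i\,d\tau_i^2$.

**Definition 2.** *Let $g$ be a Riemannian metric on a submanifold $M\subset\mathbb R^d$. Its* distortion *$\mathcal E(M,g)$ is the infimum of all $\epsilon\ge0$ such that some system stable on $M$ satisfies $e^{-\epsilon}g\preceq G_\Theta\preceq e^{\epsilon}g$ on $TM$. We call $g$* curvilinear *on $M$ if $\mathcal E(M,g)=0$.*

For a curvilinear metric, all path lengths, and hence all shortest-path distances, can be reproduced with arbitrarily small relative error.

### 2.2 A Curvature Invariant

For a field $g$ of symmetric forms on an open subset of $\mathbb R^d$, and constant vectors $v,w,z$, define

$$C_g(v,w;z)=\partial_wg(v,z)-\partial_vg(w,z),$$
$$V_g(v,w)=\tfrac12\partial_w^2g(v,v)+\tfrac12\partial_v^2g(w,w)-\partial_v\partial_wg(v,w).$$

The second expression is the Saint-Venant operator of linear elasticity, whose projective nature is discussed in [18]. For $X=ae_0+v$ and $Y=be_0+w$, put $z=bv-aw$ and

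$$\mathcal R_g(X,Y)=g(z,z)+2C_g(v,w;z)+V_g(v,w).$$

At each point $x$ this is a polynomial $\mathcal R_g(x)$ in $(X,Y)$, and it is linear in $g$.

Two formulas will be used repeatedly. First, for a function $f$ and a constant $\nu\in\mathbb R^d$, substitution gives

$$\mathcal R_{f\nu^2}=f\,(\nu\wedge e_0)^2+2(\nu\wedge e_0)(\nu\wedge df)+\tfrac12\sum_{j,k=1}^d \partial_j\partial_kf\,(\nu\wedge e_j)(\nu\wedge e_k). \tag{2}$$

Second, every smooth $u$ has $C_{du^2}=u_vu_{zw}-u_wu_{zv}$ and $V_{du^2}=u_{vw}^2-u_{vv}u_{ww}$. If $u$ satisfies (1), these equal $u_z\,(du\wedge\beta)$ and $(du\wedge\beta)^2$, so

$$\mathcal R_{du^2}=\big(du\wedge(e_0+\beta)\big)^2. \tag{3}$$

Let $\mathcal S$ be the closed convex cone generated by the polynomials $(\xi\wedge\eta)^2$ with $\xi,\eta\in\mathbb R^{1+d}$. Its interior is taken in its linear span. Every $g$ is a sum of terms $f\nu^2$, so by (2) this span contains $\mathcal R_g(x)$. Put

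$$\mathcal I=\sum_{1\le i<j\le d}(e_i\wedge e_j)^2=|v|^2|w|^2-(v\cdot w)^2 .$$

**Definition 3.** *For a Riemannian metric $g$, set $\kappa_g(x)=\inf\{t\in\mathbb R:\ \mathcal R_g(x)+t\,\mathcal I\in\mathcal S\}$.*

This number is finite (Lemma 3) and depends only on $g$ and its first two derivatives at $x$. The cone $\mathcal S$ is dual to the cone of curvature tensors on $\mathbb R^{1+d}$ with nonnegative sectional curvature, which is studied in [17]. Section 4 computes $\kappa_g$ in two important cases.

## 3 Theoretical Analysis

We treat flat data, curved data and normalized data in turn, and then identifiability. The proofs are in the supplementary material.

### 3.1 Flat Data

**Theorem 1.** *Let $g$ be a Riemannian metric near $x_0\in\mathbb R^d$, and let $B_r$ be the open ball of radius $r$ about $x_0$.*

*1). If $\kappa_g(x_0)<0$, then $\mathcal E(B_r,g)=0$ for all small $r$. For every $\alpha>0$, distortion $\epsilon$ is achieved by $O(\epsilon^{-\alpha})$ planar polynomial lines.*

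*2). If $\kappa_g(x_0)=0$, then $\mathcal E(B_r,g)=o(r^2)$ as $r\to0$.*

*3). If $\kappa_g(x_0)>0$, then $cr^2\le\mathcal E(B_r,g)\le Cr^2$ for small $r$, with constants $c,C>0$.*

In the first case the ball does not shrink as the accuracy improves. In the third case the lower bound holds for any number of smooth lines. The obstruction also survives a much weaker notion of approximation, which uses only the values of the distance.

**Corollary 1.** *Suppose that continuous curvilinear distances on a convex open set converge pointwise to $D$. Suppose that $D^2$ is smooth and $D^2(x,x+v)=g_x(v,v)+O(|v|^3)$ for a Riemannian metric $g$. Then $\kappa_g\le0$ everywhere.*

### 3.2 Curved Data

Call $M$ *universal at $x_0$* if every Riemannian metric defined near $x_0$ is curvilinear on some neighborhood of $x_0$ in $M$.

**Theorem 2.** *Let $M\subset\mathbb R^d$ be a submanifold of dimension $n$, where $2\le n<d$, and let $x_0\in M$.*

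*1). If some normal direction at $x_0$ has at least $n-1$ positive principal curvatures, then $M$ is universal at $x_0$, with polynomial lines.*

*2). Let $M$ be a hypersurface whose numbers of positive and of negative principal curvatures are constant near $x_0$. If both are at most $n-2$, then $M$ is not universal at $x_0$.*

The first part covers every surface away from its planar points, and every submanifold of a sphere. So a Swiss roll is universal at every point, while the flat sheet isometric to it is universal at none.

### 3.3 Normalized Data

Features are often normalized to unit length. In that setting the result becomes global.

**Theorem 3.** *Let $M\subset\mathbb S^{d-1}$ be a compact submanifold without boundary, of dimension $n\ge1$.*

*1). If $n\le3$, then every Riemannian metric on $M$ is curvilinear on $M$, with polynomial lines.*

*2). For any $n$, the same holds for every metric conformal to the induced one.*

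*3). For each $n\ge4$, there are metrics on $\mathbb S^n\subset\mathbb R^{n+1}$ with arbitrarily large distortion.*

The first part puts no restriction on the ambient dimension or on the topology of $M$. The threshold comes from Lemma 1. Along a level set, which has dimension $n-1$, the calibration has slope $1/\ell$ with $\ell$ affine. On a sphere, an affine function can be close to $|x-p|^2$. The weight $1/\ell$ can then concentrate at $p$ exactly when $|y|^{-2}$ is not locally integrable on $\mathbb R^{n-1}$.

### 3.4 Identifiability

The visualizations in [1] treat the learned lines as meaningful in themselves. Straight lines are not, because $P$ and $PO$ give the same Mahalanobis distance for any orthogonal $O$. The same ambiguity appears in the theory of contrastive learning [19]. Curvature removes it.

**Theorem 4.** *Let $\Theta$ be stable on a connected open set $\Omega$. Suppose that at every $x\in\Omega$ the tangents $\gamma_i'(\tau_i(x))$ are pairwise nonparallel and all $\gamma_i''(\tau_i(x))$ are nonzero. Let $\tilde\Theta$ be any system, with any number of lines, that has the same distance on $\Omega\times\Omega$.*

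*Then for each $j$ there are an index $i(j)$ and constants $\lambda_j\ne0$ and $c_j$ such that, on $\Omega$,*

$$\tilde\tau_j=\lambda_j\tau_{i(j)}+c_j,\qquad\text{and}\qquad \sum_{j:\,i(j)=i}\tilde s_j\lambda_j^2=s_i\ \text{ for every } i .$$

*If the arc $\gamma_i(\tau_i(\Omega))$ lies in no sphere and no hyperplane, then every line with $i(j)=i$ has the same nearest points as $\gamma_i$ on $\Omega$.*

The number of lines may far exceed $d$. An overparameterized exact fit can only duplicate the true calibrations.

## 4 Examples

**Two dimensions.** For $d=2$, the polynomial $\mathcal R_g$ is a quadratic form in the three coordinates of $X\wedge Y$, and $\mathcal S$ is the positive semidefinite cone. With $c_k=\partial_2g_{1k}-\partial_1g_{2k}$, a Schur complement gives

$$\kappa_g=c^\top g^{-1}c-\tfrac12\partial_2^2g_{11}-\tfrac12\partial_1^2g_{22}+\partial_1\partial_2g_{12}.$$

**Density-based distances.** Let $g=I/p$, where $p>0$ is a power of the data density. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\nabla^2p$. In an eigenbasis, (2) gives

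$$\mathcal R_g=\frac1p\sum_{i=1}^d\Big(e_i\wedge\big(e_0-\tfrac{dp}{p}\big)\Big)^2-\frac1{2p^2}\sum_{i<j}(\lambda_i+\lambda_j)(e_i\wedge e_j)^2 .$$

The first sum lies in $\mathcal S$, and vanishes when $X$ and $Y$ are annihilated by $e_0-dp/p$. Therefore

$$\kappa_g=\frac{\lambda_1+\lambda_2}{2p^2}.$$

For $p=e^{-|x|^2/2}$, the metric is locally curvilinear where $|x|<\sqrt2$, and is not where $|x|>\sqrt2$. In high dimension the second region holds nearly all of the Gaussian mass. Stereographic projection is conformal, so by Theorem 3, lifting the data to a sphere removes this obstruction on every compact set.

**What bending adds.** Straight lines with arbitrary smooth graduations give the features $\sigma(w\cdot x)$ of a one-layer network. These have $C_G=0$. Averaging as in Section B shows that their distortion on $B_r$ is at least of order $r$ whenever $C_g(x_0)\ne0$. Curved lines always achieve $O(r^2)$, and they achieve zero when $\kappa_g(x_0)<0$.

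## 5 Conclusion

The geometries available to CDML depend on how the data lie in their ambient space. Flat data impose a curvature inequality that no model size overcomes. Normalized data remove it locally in every dimension, and globally up to dimension three. The distance also identifies its curved lines. These results concern representation: we do not bound the polynomial degree or analyze training. On flat domains our sufficient condition is local, and the borderline case $\kappa_g=0$ is settled only up to distortion $o(r^2)$.

# Supplementary Material

## A Two Lemmas

For compact $K\subset\mathbb R^d$, let $\mathcal G(K)$ be the uniform closure on $K$ of the tensors $G_\Theta$, over systems of planar polynomial lines that are stable on $K$. It is a closed convex cone.

**Lemma 2.** *Let $\xi,L$ be affine with $L>0$ on $K$. Let $u=\xi/L$, and let $F\ge0$ be continuous. Then $F(u)\,du^2$ is a uniform limit on $K$ of tensors of single stable planar polynomial lines. Moreover, $F(\xi)\,d\xi^2/L\in\mathcal G(K)$.*

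*Proof.* We use a standard consequence of compactness and the implicit function theorem. Suppose that, for $x$ in a compact set, $f(x,\cdot)$ has a unique maximizer on a compact interval, and that it is interior and nondegenerate. Then this persists under small $C^2$ perturbations of $f$, and the maximizer changes little in $C^1$.

Enlarge $K$ to a small compact neighborhood. After a small perturbation, $d\xi$ and $dL$ are independent. Choose Euclidean coordinates in which $L$ is a positive multiple of $x_1$ and $\xi$ is a linear combination of $x_1,x_2$. Write $(x_1,x_2)=\rho(\cos\phi,\sin\phi)$, with $|\phi|<a<\pi/2$ on $K$. Then $F(u)du^2=R(\phi)^2d\phi^2$. By approximation, we may take $R$ smooth and positive on $[-a,a]$. Put

$$\Gamma(t)=\int_0^tR(\sigma)(-\sin\sigma\,e_1+\cos\sigma\,e_2)\,d\sigma .$$

Since $\partial_t(x\cdot\Gamma)=\rho R(t)\sin(\phi-t)$, the unique maximizer of $x\cdot\Gamma$ on $[-a,a]$ is $\phi$, and it is nondegenerate.

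Choose a planar polynomial curve $P_0$ that is $C^2$-close to $\Gamma$ on $[-a,a]$. Choose $b<a$ so that the maximizers of $x\cdot P_0$ on $[-a,a]$ lie in $(-b,b)$. Let $P=P_0-(t/b)^{2N}e_1$.

Because $x_1$ has a positive lower bound on $K$, the new term only lowers $x\cdot P_0$. As $N\to\infty$, it tends to zero in $C^2$ on compact subsets of $(-b,b)$, and it sends $x\cdot P$ uniformly to $-\infty$ outside $[-a,a]$. So for large $N$, the function $x\cdot P$ has a unique nondegenerate maximizer on all of $\mathbb R$, which is $C^1$-close to $\phi$. Adding a small generic multiple of $te_2$ also makes $P'$ nowhere zero.

Now take the line $\theta=\eta P$, with weight $\eta^{-2}$. Its nearest point maximizes $x\cdot P-\frac\eta2|P|^2$. The last term is again nonpositive, and tends to zero in $C^2$ on compact sets as $\eta\to0$. So the nearest parameter $T(x)$ is smooth and $C^1$-close to $\phi$. Hence $\eta^{-2}d\tau^2=|P'(T)|^2dT^2$ is close to $R(\phi)^2d\phi^2$.

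For the last claim, let $u_\sigma=(\xi-\sigma)/L$, and let $\chi\ge0$ be a bump function of integral one. The substitution $\sigma=\xi-\delta Lz$ gives

$$\int F(\sigma)\,\delta^{-1}\chi(u_\sigma/\delta)\,du_\sigma^2\,d\sigma=\int F(\xi-\delta Lz)\,\chi(z)\,\frac{(d\xi-\delta z\,dL)^2}{L}\,dz .$$

The left side lies in $\mathcal G(K)$. The right side tends uniformly to $F(\xi)d\xi^2/L$ as $\delta\to0$. □

**Remark 1.** To make these lines pass through the origin, append to the data a constant coordinate $A$ larger than twice every distance from $K$ to a line. Replace $\theta$ by the regular polynomial curve $q(t)(\theta(t),A)$, where $q=1-(t/t_1)^{2N}$ and $t_1$ is large. On $|t|\le t_1/2$ this tends to $(\theta,A)$ in $C^2$ as $N\to\infty$. On $|t|\ge t_1/2$ it is too far away to contain a nearest point: use the last coordinate if $q\le\frac12$, and $|q\theta|\ge|\theta|/2$ otherwise. The curve meets the origin at $t_1$, which we shift to $0$.

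A linear functional $\Lambda$ on the span of $\mathcal S$ is *positive* if it is nonnegative on $\mathcal S$. For such a $\Lambda$ and $\nu\in\mathbb R^d$, the quadratic form $q_\nu(\eta)=\Lambda((\nu\wedge\eta)^2)$ on $\mathbb R^{1+d}$ is positive semidefinite.

**Lemma 3.** *Let $g$ be a Riemannian metric near $x$. A positive $\Lambda$ with $\Lambda(\mathcal I)\le0$ and $\Lambda(\mathcal R_g(x))\le0$ is zero. Consequently $\kappa_g(x)$ is finite, and $\mathcal R_g(x)+t\mathcal I$ is interior to $\mathcal S$ exactly when $t>\kappa_g(x)$.*

*Proof.* The sum defining $\mathcal I$ is the same in every orthonormal basis. So $\Lambda(\mathcal I)\le0$ forces each $q_\nu$ to vanish on $\mathbb R^d$. Semidefiniteness then gives $q_\nu(\eta)=\eta_0^2\,q_\nu(e_0)$.

Write $q_\nu(e_0)=\nu^\top A\nu$ with $A\succeq0$. By (2) and linearity, $\Lambda(\mathcal R_g(x))=\operatorname{tr}(Ag(x))$. Hence $A=0$. Every 2-plane in $\mathbb R^{1+d}$ contains a nonzero vector of $\mathbb R^d$, so $\Lambda$ vanishes on all generators of $\mathcal S$.

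If the ray $\{\mathcal R_g(x)+t\mathcal I:t\ge0\}$ missed the interior of $\mathcal S$, a separating functional would contradict the first claim. For very negative $t$, the polynomial takes negative values and lies outside $\mathcal S$. The remaining claims follow from convexity and $\mathcal I\in\mathcal S$. □

## B Proof of Theorem 1 (Flat Data)

Take $x_0=0$. Let $\beta_k$ run through the vectors $0$, $\pm e_i$ and $e_i+e_j$ $(i<j)$ of $\mathbb R^d$. Put $L_k=1-\beta_k\cdot x$ and $\rho_k=1/L_k$. The quadratic Taylor polynomials $1+\beta_k\cdot x+(\beta_k\cdot x)^2$ of the $\rho_k$ form a basis of the polynomials of degree at most two.

**Lemma 4.** *Let $h$ be a smooth field of symmetric forms with $\mathcal R_h(0)=0$. Then $h=\sum_k\rho_k\nabla^2\phi_k$ near $0$, for smooth functions $\phi_k=O(|x|^3)$.*

*Proof.* The three terms of $\mathcal R_h(0)$ have different degrees in $(a,b)$, so each vanishes. The first gives $h(0)=0$. The second gives $\partial_wh(v,v)=\partial_vh(w,v)$ at $0$. This makes the first derivative of $h$ a totally symmetric tensor, so the linear part of $h$ is the Hessian of a cubic.

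Write the quadratic part as $h_2(x)(z,z)=B(x,x;z,z)$, where $B$ is multilinear and symmetric in each pair. The third term gives

$$2B(x,z;x,z)=B(x,x;z,z)+B(z,z;x,x).$$

For the cubics $p_j=B(e_j,x;x,x)$ and $q_j=B(x,x;e_j,x)$, differentiation and this identity give

$$\sum_jx_j\partial_z^2p_j=4B(x,x;z,z)+2B(z,z;x,x),$$
$$\sum_jx_j\partial_z^2q_j=2B(x,x;z,z)+4B(z,z;x,x).$$

Thus $h_2=\frac16\sum_jx_j\nabla^2(2p_j-q_j)$. Also $x_j=(1-x_j)^{-1}-1+O(|x|^2)$. After subtracting terms of the required form, we may therefore assume $h=O(|x|^3)$.

We now adapt Nash's device for turning a differential equation into an algebraic one [13]. At each point near $0$, solve the invertible linear system

$$\sum_k\phi_k\rho_k=0,\qquad\sum_k\phi_k\,d\rho_k=0,\qquad\sum_k\phi_k\nabla^2\rho_k=h .$$

The solution is smooth and $O(|x|^3)$. Differentiating the first two equations gives $\sum\rho_k\,d\phi_k=0$ and $\sum d\phi_k\otimes d\rho_k=-h$. Differentiating $\sum\rho_k\,d\phi_k=0$ then gives $\sum\rho_k\nabla^2\phi_k=h$. □

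*Proof of Theorem 1.* **Part 1.** By Lemma 3, $\mathcal R_g(0)$ is interior to $\mathcal S$. So is $\mathcal R_g(0)-\eta\sum_k\mathcal R_{\rho_kI}(0)$, for some $\eta>0$.

The squares $(\nu\wedge(e_0+\beta))^2$ with $\nu,\beta\in\mathbb R^d$ generate a convex cone that is dense in $\mathcal S$, so this cone contains the interior of $\mathcal S$. By (3), each such square is $\mathcal R_{du^2}(0)$ for $u=\nu\cdot x/(1-\beta\cdot x)$. Hence there are finitely many such functions $u_j$ for which $h=g-\sum du_j^2-\eta\sum\rho_kI$ has $\mathcal R_h(0)=0$. Lemma 4 gives, near $0$,

$$g=\sum_jdu_j^2+\sum_k\frac{\nabla^2\varphi_k}{L_k},\qquad\varphi_k=\tfrac\eta2|x|^2+O(|x|^3).$$

Lemma 2 handles each $du_j^2$. It remains to decompose one term $\nabla^2\varphi/L$. The idea resembles Weil's local approximation of convex bodies by zonoids [14].

Put $y=x/L$, and define $\psi$ by $\varphi=L\,\psi(y)$. Since $L\,dy_i=dx_i-y_i\,dL$, differentiating twice gives

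$$\nabla^2\varphi/L=\sum_{i,j}\partial_i\partial_j\psi(y)\,dy_i\otimes dy_j .$$

Here $\psi=\frac\eta2|y|^2+\psi_3$ with $\psi_3=O(|y|^3)$. Let $\chi$ be a cutoff that equals one on the unit ball and is supported in $(-\pi,\pi)^d$. The function $\delta^{-2}\chi(z)\psi_3(\delta z)$ is $O(\delta)$ in every $C^k$ norm. Write its Fourier series as $\sum_\omega a_\omega\cos(\omega\cdot z+b_\omega)$ with $a_\omega\ge0$. Fix $\delta$ so small that $\sum a_\omega|\omega|^2<\eta$. For $|y|<\delta$,

$$\nabla^2\psi=\Big(\eta I-\sum_\omega a_\omega\,\omega^2\Big)+\sum_\omega a_\omega\big(1-\cos(\omega\cdot y/\delta+b_\omega)\big)\,\omega^2 .$$

The first bracket is a constant positive definite matrix, hence a sum of $d$ squares. Every linear function of $y$ has the form $\xi/L$. So $\nabla^2\varphi/L$ is a sum of terms $F(u)du^2$ as in Lemma 2, on a fixed ball.

Truncating the second sum at $|\omega|\le N$ leaves $O(N^d)$ terms and an error $O(N^{-k})$ for every $k$. Each term needs one line, which proves Part 1.

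**Upper bounds in Parts 2 and 3.** Let $t>\kappa_g(0)\ge0$ and $g_t=g+\frac t2|x|^2I$. By (2), $\mathcal R_{g_t}(0)=\mathcal R_g(0)+t\mathcal I$, so Part 1 applies to $g_t$. Thus $\mathcal E(B_r,g)\le Ctr^2$ for small $r$, with $C$ independent of $t$. When $\kappa_g(0)=0$, we may take $t$ arbitrarily small.

**Lower bound in Part 3.** Since $\mathcal R_g(0)\notin\mathcal S$, some positive $\Lambda$ has $\Lambda(\mathcal R_g)\le-1$ near $0$. For any system stable on $B_r$, (1) and (3) give $\Lambda(\mathcal R_{G_\Theta})\ge0$. Let $\chi_r$ be a smooth probability density supported in $B_r$, rescaled from a fixed one. The map $g\mapsto\Lambda(\mathcal R_g)$ is a differential operator of order at most two with constant coefficients. Integration by parts gives

$$1\le\int\chi_r\,\Lambda(\mathcal R_{G_\Theta-g})\le Cr^{-2}\sup_{B_r}|G_\Theta-g| . \qquad\square$$

*Proof of Corollary 1.* Differences of squared distances to two points are affine, so the level sets of any calibration are convex. A continuous calibration is therefore monotone on every segment.

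Fix a closed $d$-simplex $\Delta$ in the domain. On $\Delta$, write each $\sqrt{s_i}\,\tau_i$ as a constant plus $c_iu_i$, where $c_i$ is its oscillation and $0\le u_i\le1$. Its extreme values occur at vertices. So $\sum c_i^2$ is at most the sum of $\mathrm{Dist}^2$ over the edges of $\Delta$, which is bounded along the sequence.

Functions with values in $[0,1]$ that are monotone on segments have uniformly bounded variation. They form a precompact subset of $L^2(\Delta)$. Along a subsequence, the measures $\sum c_i^2\delta_{u_i}$ therefore converge weakly to a finite measure $\mu$. For bounded $\psi$ of mean zero, dominated convergence gives

$$\int|\langle u,\psi\rangle|^2\,d\mu(u)=-\tfrac12\iint D^2(x,y)\,\psi(x)\overline{\psi(y)}\,dx\,dy .$$

Take $\psi=\partial_j(\chi e^{i\omega\cdot x})$, with $\chi$ a cutoff inside $\Delta$. The right side decays faster than any power of $|\omega|$. So $\int\|\chi\,du\|_{H^s}^2\,d\mu<\infty$ for all $s$, and $\mu$-almost every $u$ is smooth inside $\Delta$. Letting $\psi$ tend to a derivative of a point mass gives $g=\int du^2\,d\mu$, and we may differentiate under this integral.

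The inequality $(u(x+v)-u(x))(u(x)-u(x-v))\ge0$ passes to $L^2$ limits. For smooth $u$, it forces $u_{vv}=0$ whenever $u_v=0$, which is (1). By (3), $\mathcal R_g=\int\mathcal R_{du^2}\,d\mu$ lies in $\mathcal S$. □

## C Proof of Theorem 2 (Curved Data)

**Part 1.** Extend $g$ to a Riemannian metric $\tilde g$ near $x_0$ in $\mathbb R^d$. Adding terms $f\nu^2$ with $f|_M=0$ gives further extensions. Their polynomials $\mathcal R(x_0)$ form an affine space. By Lemma 3 and Theorem 1, it suffices to show that this space meets the interior of $\mathcal S$.

Suppose not. Separation gives a nonzero positive $\Lambda$ such that $\Lambda(\mathcal R_{\tilde g}(x_0))\le0$, and $\Lambda(\mathcal R_{f\nu^2}(x_0))=0$ whenever $f|_M=0$.

For a normal vector $b$, choose $N_b$ vanishing on $M$ with $dN_b(x_0)=b$. Taking $f=N_b^2$ in (2) gives $q_\nu(b)=0$. So all normal vectors lie in the kernel of every $q_\nu$.

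By hypothesis, $b$ can be chosen so that $\nabla^2N_b(x_0)$, restricted to $T_{x_0}M$, has eigenvalues $\mu_1,\dots,\mu_{n-1}>0$ and $\mu_n$. Let $e_1,\dots,e_n$ be the eigenvectors. Taking $f=N_b$ in (2) gives

$$\sum_{k=1}^n\mu_k\,q_\nu(e_k)=0\qquad\text{for all }\nu\in\mathbb R^d. \tag{4}$$

Take $\nu=e_n$. Since $q_{e_n}(e_n)=0$, we get $q_{e_n}(e_k)=0$ for all $k\le n$. So $q_{e_n}$ vanishes on $\mathbb R^d$, and $q_\nu(e_n)=q_{e_n}(\nu)=0$ for every $\nu$. Now (4) gives $q_\nu(e_k)=0$ for all $\nu$ and $k\le n$. Hence $\Lambda(\mathcal I)=0$, which contradicts Lemma 3.

**Part 2.** Write $M$ as the graph of a function $N(y)$, with $y$ near $0\in\mathbb R^n$. The form $\nabla^2N$ has constant signature $(p,q)$, so it has a constant diagonal matrix in some smooth local frame. Its maximal totally isotropic subspaces have dimension $n-\max(p,q)\ge2$. Choose smooth independent fields $v(y),w(y)$ on whose span it vanishes.

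For a stable calibration, put $u(y)=\tau(y,N(y))$. By (1) and the chain rule,

$$\nabla^2u=du\otimes\beta+\beta\otimes du+\mu\,\nabla^2N$$

for some $\beta$ and $\mu$. Hence $V_{du^2}(v,w)=u_{vw}^2-u_{vv}u_{ww}\ge0$, where $V$ is evaluated pointwise on $v(y),w(y)$.

Integrating by parts against nonnegative bump functions shows that $V_g(v,w)\ge0$ for every curvilinear $g$. The metric $(1-|y|^2)I$ has $V_g=-2\mathcal I$, so it is curvilinear on no neighborhood of $x_0$. □

## D Proof of Theorem 3 (Normalized Data)

For $p\in M$, the affine function $\xi_p(x)=2-2p\cdot x$ equals $|x-p|^2$ on $M$. Let $g_0$ be the induced metric.

**Part 2.** Let $g=a\,g_0$, and let $\chi\ge0$ be a bump function with $\chi(0)>0$. In the spirit of heat kernel embeddings [15], consider

$$\delta^{-n-2}\int_Ma(p)\,\chi(\xi_p/\delta^2)\,d\xi_p^2\,dp ,$$

which lies in $\mathcal G(M)$ by Lemma 2. For $v\in T_xM$ we have $d\xi_p(v)=-2(p-x)\cdot v$. Substitute $p=x+\delta y+O(\delta^2)$ with $y\in T_xM$. As $\delta\to0$, the tensor converges uniformly to $4a(x)\int\chi(|y|^2)(y\cdot v)^2dy$. This is a positive constant times $g(v,v)$.

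**Part 1.** The case $n=1$ is contained in Part 2, so let $n\in\{2,3\}$.

We first decompose $g$ as in [12]. At a given point, $g$ is a combination, with positive coefficients, of squares $d\xi^2$ that form a basis of the symmetric forms on the tangent space. Here each $\xi$ is a linear function on $\mathbb R^d$. The coefficients stay positive nearby. By a partition of unity, $g$ is a finite sum of terms $a\,d\xi^2$, where $a\ge0$ is continuous and $d\xi|_{TM}\ne0$ on the support of $a$. Fix one such term, and fix $\epsilon>0$.

Let $\Sigma_\sigma=M\cap\{\xi=\sigma\}$. Near the support of $a$, it is a smooth manifold of dimension $n-1$. Put

$$A_\sigma(x)=\frac1{Z_\eta}\int_{\Sigma_\sigma}\frac{a(p)\,dp}{\eta^2+\xi_p(x)},\qquad Z_\eta=\int_{y\in\mathbb R^{n-1},\,|y|<1}\frac{dy}{\eta^2+|y|^2}.$$

Because $n\le3$, we have $Z_\eta\to\infty$ as $\eta\to0$. So for fixed $\delta>0$, the region $|x-p|\ge\delta$ contributes $o(1)$ to $A_\sigma(x)$. Likewise, the region $|y|\ge\delta$ contributes $o(Z_\eta)$ to $Z_\eta$.

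For small $\delta$ and $x\in\Sigma_\sigma$, the remaining region either misses the support of $a$, or is a nearly flat disc on which $a$ is nearly constant. Hence $A_\sigma\to a$ uniformly on $\Sigma_\sigma$.

For each $\sigma$, fix $\eta$ with $|A_\sigma-a|<\epsilon$ on $\Sigma_\sigma$. By compactness, this bound holds on a slab of $M$ around $\Sigma_\sigma$. Cover $\xi(M)$ by finitely many of the corresponding intervals, and take a subordinate partition of unity $F_l$. Then $\sum_lF_l(\xi)A_{\sigma_l}$ is within $\epsilon$ of $a$ on $M$.

The product of this function with $d\xi^2$ is a positive mixture of tensors $F_l(\xi)d\xi^2/L$, where $L=\eta^2+\xi_p$ is affine and positive on $M$. By Lemma 2, it lies in $\mathcal G(M)$.

**Part 3.** Let $Jx=(-x_2,x_1,0,\dots,0)$. We claim that every system stable on $\mathbb S^n$, $n\ge4$, satisfies

$$\int_{\mathbb S^n}G_\Theta(Jx,Jx)\le\frac1{n-2}\int_{\mathbb S^n}\operatorname{tr}_{g_0}G_\Theta. \tag{5}$$

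It suffices to treat one line. Let $T=\gamma'(t)$. If the normal hyperplane at $\gamma(t)$ meets $\mathbb S^n$ in more than one point, the intersection is the connected sphere

$$\Sigma=\{hT+\sqrt{1-h^2}\,\omega:\ \omega\perp T,\ |\omega|=1\}.$$

By Lemma 1, $\{\tau=t\}\cap\mathbb S^n$ is open and closed in $\Sigma$, so it is empty or equal to $\Sigma$. In the second case, the tangential gradient on $\Sigma$ satisfies

$$|\nabla\tau|=\sqrt{1-h^2}\,/\,\ell,\qquad d\tau(Jx)^2=(JT\cdot\omega)^2\,|\nabla\tau|^2 .$$

The function $\ell$ is positive and affine on $\Sigma$, so it is proportional to $1-b\cdot\omega$ with $|b|<1$. Consider the probability measure on $\mathbb S^{n-1}$ proportional to $d\omega/(1-b\cdot\omega)$. By the coarea formula, (5) follows if its second moment in every direction is at most $1/(n-2)$.

Let $z$ be the component of $\omega$ along $b$. For even integrands, the weight may be replaced by $1/(1-|b|^2z^2)$. Its ratio to $1/(1-z^2)$ decreases in $z^2$. So $\mathbb Ez^2$ is at most the second moment of the density proportional to $(1-z^2)^{(n-5)/2}$ on $(-1,1)$, which is $1/(n-2)$. By symmetry, the other eigenvalues of the second moment matrix equal $(1-\mathbb Ez^2)/(n-1)$. This proves (5).

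Now choose a nonzero smooth $\chi\ge0$ supported where $|Jx|^2\ge3/4$, and put $g=g_0+\lambda\chi\,(Jx)^2$. Suppose $e^{-\epsilon}g\preceq G_\Theta\preceq e^\epsilon g$. On the support of $\chi$, split the trace into the direction $Jx$ and its orthogonal complement. This gives, on all of $\mathbb S^n$,

$$\operatorname{tr}_{g_0}G_\Theta-2G_\Theta(Jx,Jx)\le ne^{\epsilon}-\tfrac38e^{-\epsilon}\lambda\chi .$$

By (5), the left side has nonnegative integral. Therefore $e^{2\epsilon}\ge c\lambda$, and $\mathcal E(\mathbb S^n,g)\to\infty$ as $\lambda\to\infty$. □

## E Proof of Theorem 4 (Identifiability)

The moment argument in the next lemma is a version of the classical proof of the converse of Abel's theorem; see [16, Chapter 4].

**Lemma 5.** *Let $t_1,\dots,t_K$, $K\ge2$, be smooth functions on a planar disc, with straight level lines and pairwise independent differentials. Suppose that for each $j\ne1$ there is a relation $\sum_kf_k(t_k)\,dt_k=0$ with smooth coefficients, in which $f_j=0$ and $f_1$ is nowhere zero. Then on some open subset, the level lines of $t_1$ are parallel or concurrent.*

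*Proof.* Pass to a small rectangle centered at the origin, on which no level line is vertical and each coefficient of each relation is either identically zero or nowhere zero. Let $p_k$ be the slope of the level lines of $t_k$. It is a function of $t_k$, and the $p_k$ are pairwise distinct.

For one relation, put $a_k=f_k(t_k)\partial_2t_k$ and $M_r=\sum_ka_kp_k^r$. The form

$$\sum_kf_k(t_k)\,p_k^r\,dt_k=M_r\,dx_2-M_{r+1}\,dx_1$$

is closed, so $\partial_2M_{r+1}=-\partial_1M_r$. Since $M_0=0$, each $M_r$ is a polynomial in $x_2$.

Let $\sum_{l\le q}c_lZ^l=\prod_{k:\,a_k\ne0}(Z-p_k)$. Then $\sum_lc_lM_{r+l}=0$ for all $r$. The matrix $(M_{r+l})_{0\le r,l<q}$ is invertible by Vandermonde's formula. So for fixed $x_1$, this product has coefficients in $\mathbb R(x_2)$.

Take the monic greatest common divisor of these products over all the relations. Apart from finitely many values of $x_2$, it specializes to their pointwise greatest common divisor, which is $Z-p_1$. Thus $p_1(x_1,\cdot)$ is rational for every $x_1$.

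Put $p=p_1(0,\cdot)$. Following the level lines from $x_1=0$ to $x_1=h$ gives the rational map $z\mapsto z+hp(z)$. Its inverse $z\mapsto z-hp_1(h,z)$ is also rational, so it is a Möbius map for all small $h$. If $p$ had a finite pole, then $z+hp(z)$ would be finite at infinity for two values of $h$, which is impossible. So $p$ is affine, and the lines $x_2=z+p(z)x_1$ are parallel or concurrent. □

*Proof of Theorem 4.* The system $\tilde\Theta$ is stable, because its distance is locally Lipschitz. Put $u_i=\sqrt{s_i}\,\tau_i$ and $v_j=\sqrt{\tilde s_j}\,\tilde\tau_j$. Differentiating the squared distances in both arguments gives

$$\sum_idu_i(x)\otimes du_i(y)=\sum_jdv_j(x)\otimes dv_j(y).$$

Every ball in $\Omega$ contains a ball $B$ on which any two of these differentials are everywhere parallel or nowhere parallel. Group the functions into classes accordingly, and choose one calibration $t_k$ in each class. By Lemma 1, its level sets in $B$ are whole hyperplane sections. So the other members of the class are functions of $t_k$, and the identity becomes

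$$\sum_kK_k\big(t_k(x),t_k(y)\big)\,dt_k(x)\otimes dt_k(y)=0. \tag{6}$$

For each class, consider the affine functions $\Phi_t$ from Lemma 1 and their $t$-derivatives $\Phi_t'$ and $\Phi_t''$. The first two are independent, because $\ell>0$. Shrink $B$ so that, for each class, the three are everywhere independent or everywhere dependent.

**Independent classes.** Suppose that class $1$ is independent, and that $K_1(t_1(x_0),t_1(y))\ne0$ for some $x_0,y\in B$. By (6), there must be other classes. For each $j\ne1$, contract (6) in its second slot with a vector annihilated by $dt_j(y)$ but not by $dt_1(y)$. Near $x_0$, this gives a relation that contains class $1$ and omits class $j$.

Restrict these relations to a small disc about $x_0$ in a generic plane. There the $dt_k$ remain pairwise independent, and $\Phi_t,\Phi_t',\Phi_t''$ remain independent for class $1$. But Lemma 5 places the restricted $\Phi_t$ in a fixed two-dimensional space for an interval of $t$. This contradiction shows that $K_1=0$.

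**Dependent classes.** Here the span of $\Phi_t$ and $\Phi_t'$ is constant. So the normal hyperplanes are either parallel, or share an axis $A$ of codimension two. In the first case, the calibrations of the class are affine. In the second case, the lines are circular arcs around $A$, and the calibrations are affine in the angle $\phi_A$ around $A$, so $K_k$ is constant.

Setting $y=x$ in (6) now shows that $\sum_Ac_A\,d\phi_A^2$ is constant, where $c_A$ is a nonzero multiple of the corresponding $K_k$. This identity is rational, so it holds everywhere off the axes. Since $|d\phi_A|=1/\operatorname{dist}(x,A)$, approaching a point that lies on only one axis gives $c_A=0$.

Only the affine classes remain. They contain no $u_i$, because $\gamma_i''\ne0$. Their terms in (6) with $y=x$ therefore have one sign, so there are no affine classes.

**Matching.** We have shown that every $K_k$ vanishes. Each class contains at most one $u_i$, and hence exactly one. Within that class, write $dv_j=\mu_j\,du_i$. Then $\sum_j\mu_j(x)\mu_j(y)=1$ for all $x,y\in B$, so $(\mu_j)$ is a constant unit vector.

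For fixed $j$, the sets $\{dv_j\wedge du_i=0\}$ are closed in $\Omega$ and pairwise disjoint. Their union is dense, so it is all of $\Omega$. By connectedness, one of them equals $\Omega$. The smooth ratio $\mu_j$ has zero derivative on a dense set, so it is constant. This gives both displayed identities of the theorem.

Finally, put $\hat\gamma(t)=\tilde\gamma_j(\lambda_jt+c_j)$ and $\gamma=\gamma_{i(j)}$. For $t\in\tau_{i(j)}(\Omega)$, these curves have the same normal hyperplanes and constant speeds. Hence $\hat\gamma=\alpha\gamma+b$ for constants $\alpha$ and $b$, and $(\hat\gamma-\gamma)\cdot\gamma'=0$. So $\frac{\alpha-1}2|\gamma|^2+b\cdot\gamma$ is constant. Unless the arc lies in a sphere or a hyperplane, this forces $\alpha=1$ and $b=0$. □
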